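\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How fast can the kernel half-space depth be computed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sphere depth is a kernelized and smoothed halfspace depth, introduced to follow non-convex supports and to escape the exponential cost of Tukey's depth. It is evaluated by gradient descent on a non-convex objective, and the cost of finding the true minimum was unknown. We show that the exponential part of this cost depends on the ratio $K=r^2/s$ of the squared radius to the smoothing parameter, and does not grow with the dimension. For arbitrary data in dimension $d\ge 8K+1$, solving $\exp(O(K/\eps))$ convex programs gives the depth within $\eps$ and its logarithm within relative error $\eps$. Under Gap-ETH, this exponent is optimal up to a constant factor when $1/K\le\eps\le\eps_0$, for an absolute constant $\eps_0$. The complexity changes at $\eps=1/K$. Below that value, a third-order method achieves the exponent $\tilde O(K^{7/5}\eps^{-3/5})$, while $\Omega(K^{3/2}\eps^{-1/2})$ is necessary. The same method minimizes any smooth non-convex empirical risk over linear predictors of norm $L$ with exponent $\tilde O(L^2\eps^{-3/5})$, in place of the known $\tilde O(L^2\eps^{-2})$.
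\end{abstract}

\section{INTRODUCTION}

A data depth ranks the points of $\R^d$ by their centrality within a sample. The halfspace depth \citep{tukey} owes its robustness to a minimization over all directions, and it owes its cost to the same minimization. \citet{sphere} replaced halfspaces by balls of radius $r$, and indicators by sigmoids of width $s$. Their \emph{sphere depth} adapts to multimodal data and lends itself to Riemannian gradient descent, which they found to be very fast in practice.

However, the descent may stop at a local minimum, whereas the consistency results and tests built on the depth concern the global one. The question behind the construction therefore remained open: do curvature and smoothing make a depth of halfspace type tractable, and at what price?

\paragraph{Related work}
The halfspace depth is NP-hard to compute \citep{jp}, and exact algorithms take about $n^{d-1}$ operations \citep{dm}. Random directions do not help: exponentially many are needed at points of intermediate depth, even for isotropic log-concave data \citep{blo}. \citet{risk} obtain computational guarantees by moving to convex losses, which define different depths.

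The closest result to ours is that of \citet{zlwj}. Using random initialization and convex programs, they minimize an $L$-Lipschitz non-convex empirical risk over the unit ball within $\eps$, in time exponential in $\tilde O(L^2/\eps^2)$. They also rule out time polynomial in $1/\eps$ for a piecewise linear loss. For the sphere depth $L$ is of order $K=r^2/s$, so their argument gives the exponent $\tilde O(K^2/\eps^2)$. We know of no better earlier bound, and of no lower bound for this depth. A quadratic dependence on the inverse margin is essentially optimal for proper learning of halfspaces \citep{dkm}. The kernel method of \citet{sss} is improper, so it does not return a minimizer.

We borrow several ideas. Guessing a minimizer by a Gaussian vector is the shift argument behind the dual Sudakov inequality \citep{lt}, and nets for operator norms were used algorithmically by \citet{bh}. Our upper bound on the sigmoid is the quadratic transform of \citet{sy}. The control of third derivatives by second and fourth ones appears in \citet{nesterov} for convex functions, and third-order optimality conditions are used by \citet{ag}. Our refinement step follows the pattern of interval Newton methods \citep{neumaier}.

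\paragraph{Contributions}
We determine the complexity of the sphere depth when the target accuracy is no finer than $1/K$, and we bound it from both sides otherwise.
\begin{enumerate}
\item We give a solver with a global guarantee for arbitrary data. In high dimension it runs $\exp(O(K/\eps))$ convex programs. The exponent is linear in $K$, not quadratic, because balls are curved.
\item We prove that this exponent is optimal under Gap-ETH for $1/K\le\eps\le\eps_0$. We also show that evaluating the depth is NP-hard, already for $r=s=1$.
\item We show that the law $K/\eps$ fails for $\eps\ll1/K$, by a third-order method whose exponent grows like $\eps^{-3/5}$. Our lower bound in that range grows like $\eps^{-1/2}$.
\item We apply this method to general non-convex risk minimization with a smooth loss.
\end{enumerate}

Section~\ref{s:problem} normalizes the problem and records the properties of the objective that we need. Section~\ref{s:results} states the main theorem and reduces it to a few propositions. Section~\ref{s:solver} presents the solver, and Section~\ref{s:app} gives applications. Complete proofs are in the Appendix.

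\paragraph{Notation}
The sigmoid is $\sigma(t)=1/(1+e^{-t})$. The Euclidean norm, and the operator norm of a matrix, are written $\|\cdot\|$. We set $\|h\|_M^2=h^\top Mh$, and $\Sp(z,r)$ is the sphere of center $z$ and radius $r$. The value of a symmetric tensor on vectors is $T[h_1,h_2,h_3]$, with $T[h^3]=T[h,h,h]$. The letters $C,C_1,\dots$ denote large absolute constants, and $C$ may change from line to line. The symbol $\tilde O$ hides logarithmic factors, and $\poly$ is a fixed polynomial in the size of the input (see Appendix~\ref{a:model}).

\section{THE SPHERE DEPTH AS AN OPTIMIZATION PROBLEM}\label{s:problem}

\subsection{Normalization}
\paragraph{Sphere depth}
For $x_1,\dots,x_n,z\in\R^d$ and $r,s>0$, the depth of \citet{sphere} is
\[
SD^r_s(z|X_{1:n})=\min_{c\in\Sp(z,r)}\frac1n\sum_{i=1}^n\sigma\Big(\frac{r^2-\|x_i-c\|^2}{s}\Big).
\]

\paragraph{A single parameter}
Put $K=r^2/s$ and $a_i=(x_i-z)/\sqrt s$. For every $c\in\R^d$ define
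\[
m_i(c)=2\ip{a_i}{c}-\|a_i\|^2,\qquad F(c)=\frac1n\sum_{i=1}^n\sigma(m_i(c)).
\]
On the sphere $\|c\|^2=K$, the \emph{margin} $m_i(c)$ equals $K-\|a_i-c\|^2$. Hence the depth is
\[
F^*=\min_{\|c\|^2=K}F(c).
\]
We fix a minimizer $c^*$. Since $F(c)+F(-c)\le1$, we have $0<F^*\le1/2$. The boundary of the ball is blurred over a fraction of order $1/K$ of its radius, so large values of $K$ approximate the unsmoothed depth.

\subsection{Properties of the objective}\label{s:prop}
Shrinking the center lowers the margins of distant points. By the next proposition, this can pay for Gaussian errors in the margins, whatever their size.

\begin{proposition}\label{p:basic}
Let $t\in\R$, $p\in[0,1]$, $\theta\in(0,1]$ and $v\ge0$.
\begin{itemize}
\item[(i)] $\sigma(t)\le p^2+(1-p)^2e^t$, with equality for $p=\sigma(t)$.
\item[(ii)] $m_i(\theta c)=\theta m_i(c)-(1-\theta)\|a_i\|^2$, and $\frac1n\sum_i\sigma(\theta m_i(c))\le F(c)^\theta$.
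\item[(iii)] If $Y\sim\cN(t-v,v)$, then $\E\big[\sigma(Y)^2+(1-\sigma(Y))^2e^{t-4v}\big]\le\sigma(t)$.
\end{itemize}
\end{proposition}

For the same reason, few distant points can lie near the boundary of an optimal ball.

\begin{proposition}\label{p:active}
If $d\ge8K+1$, then $\frac1n\sum_i\sigma'(m_i(c^*))\|a_i\|^2\le\frac12$. The same holds for the minimizer of any objective obtained from $F$ by deleting terms.
\end{proposition}

See Appendix~\ref{a:basic} for the proofs.

\section{COMPLEXITY RESULTS}\label{s:results}

\paragraph{Notation and definitions}
An NAE formula consists of clauses of three literals on distinct variables. A clause is violated when its three literals are equal. Fix $\chi>0$ and an integer $\Delta$. In the \emph{gap NAE problem}, each of the $N$ variables occurs in at least one and at most $\Delta$ clauses. One must distinguish \emph{yes-instances}, which are satisfiable, from \emph{no-instances}, in which every assignment violates at least a fraction $\chi$ of the clauses.

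For suitable constants $\chi,\Delta$, this problem is NP-hard. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it also has no randomized algorithm running in time $2^{N/C}$; see Appendix~\ref{a:reminder}. Finally, let
\[
k_-(K,\eps)=\min\{K/\eps,\ K^{3/2}\eps^{-1/2}\}.
\]

\subsection{Upper and lower bounds}

\begin{theorem}\label{t:main}
The algorithms below are randomized, accept arbitrary data, and succeed with probability at least $2/3$.
\begin{itemize}
\item[(i)] For $K>0$ and $\eps\in(0,1)$, one can find $\hat c$ with $\|\hat c\|^2=K$ and
\[
F^*\le F(\hat c)\le(F^*)^{1-\eps}\le F^*+\eps .
\]
The time is $\poly\cdot\exp(O(K/\eps))$ if $d\ge8K+1$, and $\poly\cdot\exp(O(K/\eps+K\log(1+K)))$ otherwise.
\item[(ii)] For $K\ge1$ and $0<\eps<1/K$, one can find $\hat c$ with $\|\hat c\|^2=K$ and $F(\hat c)\le F^*+\eps$ in time
\[
\poly\cdot\exp\big(O(K^{7/5}\eps^{-3/5}\log^3(2/\eps))\big).
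\]
\item[(iii)] There are absolute constants $\eps_0>0$ and $C$ such that, under Gap-ETH, no randomized algorithm computes $F^*$ within $\eps$, for $K\ge1$ and $\eps\le\eps_0$, in time
\[
\poly\cdot\exp(k_-(K,\eps)/C).
\]
This remains true for inputs with $d\ge8K+1$ that are further restricted to a fixed $K$, to a fixed $\eps$, or to a curve $\eps=K^{-\alpha}$ with $\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm runs in time polynomial in the input size and $1/\eps$, even for $r=s=1$.
\end{itemize}
\end{theorem}

In high dimension, the exponent of the running time thus behaves as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & sufficient & necessary under Gap-ETH\\
\midrule
$1/K\le\eps\le\eps_0$ & $O(K/\eps)$ & $\Omega(K/\eps)$\\
$\eps<\min\{1/K,\eps_0\}$ & $\tilde O\big(K^2(K\eps)^{-3/5}\big)$ & $\Omega\big(K^2(K\eps)^{-1/2}\big)$\\
\bottomrule
\end{tabular}
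\end{center}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proof}
Each algorithm repeats a polynomial-time trial and keeps the best center found. It therefore suffices to bound the success probability of one trial.

\paragraph{Proof of the first upper bound}
The inequality $t^{1-\eps}\le(1-\eps)t+\eps$ gives the last comparison in (i). The case $d\ge8K+1$ is Proposition~\ref{p:solver} in Section~\ref{s:solver}. For $d=1$ there are only two centers. The remaining case is the following.

\begin{proposition}\label{p:low}
If $2\le d<8K+1$, a uniform point $c$ of $\Sp(0,\sqrt K)$ satisfies $F(c)\le(F^*)^{1-\eps}$ with probability at least $(24(1+K)/\eps)^{-16K}$.
\end{proposition}

\paragraph{Proof of the second upper bound}
The main tool is a statement about sums of smooth ridge functions.

\begin{proposition}\label{p:third}
Let $L\ge1$, $0<\eta\le1/4$, $\|y_i\|\le1$ and $\phi_i\in C^4(\R)$. Let $u^*$ minimize $G(u)=\sum_{i=1}^n\phi_i(\ip{y_i}{u})$ on $\Sp(0,L)\subset\R^d$, and let
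\[
B\ge\max\Big\{n,\ d,\ L/\eta,\ \sum_i\|\phi_i'\|_\infty,\ \sum_i\|\phi_i''\|_\infty\Big\}.
\]
Suppose that, from any numbers $t_i$ with $|t_i-\ip{y_i}{u^*}|\le1$, one can compute weights $\omega_i\ge0$ such that
\begin{equation}\label{e:weights}
\sum_i\omega_i\le1,\qquad|\phi_i^{(j)}(t)|\le\omega_i\quad\text{for }j=2,3,4\text{ and }|t-t_i|\le4 .
\end{equation}
Then a trial of cost $B^{O(1)}$ returns $u\in\Sp(0,L)$ with $G(u)\le G(u^*)+C\eta^{10/3}$, with probability at least $\exp(-CL^2\eta^{-2}\log^2B)$.
\end{proposition}

The idea is as follows. A Gaussian guess locates all the numbers $\ip{y_i}{u^*}$ within $\eta$. A quadratic model of $G$ then has error $\eta^3$, which comes from the cubic Taylor term. But the cubic term cannot be large in directions where the Hessian is small, since a step along a data direction would then improve on $u^*$. This allows a further guess, of similar cost, that reduces an error $\delta$ to $C\eta^{5/2}\delta^{1/4}$. The fixed point of this map has order $\eta^{10/3}$. The full proof is in Appendix~\ref{a:third}.

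We now deduce (ii). If $d<8K+1$, part (i) is fast enough, so assume $d\ge8K+1$. Let $R=2\sqrt K+\sqrt{\log(4/\eps)}$ and $L=2R\sqrt K$. A term with $\|a_i\|>R$ is at most $\eps/4$ on the sphere, and we replace it by zero. By fact (R4) of Appendix~\ref{a:reminder}, we may subsample to $n=\lceil CL^2/\eps^2\rceil$ terms and assume $8K+1\le d\le n+1$, at a further loss of $\eps/4$. Terms with $a_i=0$ are constant and are dropped. For the remaining ones, set $u=2Rc$, $y_i=a_i/\|a_i\|$ and
\[
\phi_i(t)=\frac{R^2}{e^5n}\,\sigma\Big(\frac{\|a_i\|}{R}t-\|a_i\|^2\Big),\qquad
\omega_i=\frac{\|a_i\|^2}{en}\,\sigma'\Big(\frac{\|a_i\|}{R}t_i-\|a_i\|^2\Big).
\]
Then $G(u)$ is $R^2e^{-5}$ times the reduced objective. By (R5), the derivative bounds in \eqref{e:weights} hold. By (R5) and Proposition~\ref{p:active}, $\sum_i\omega_i\le1/2$.

Proposition~\ref{p:third} thus gives an error of at most $C\eta^{10/3}/K$ in the reduced objective. This is at most $\eps/4$ if $\eta$ is a small constant times $(K\eps)^{3/10}$. Since $K<1/\eps$, we have $\log B=O(\log(2/\eps))$ and $L^2=O(K^2\log(2/\eps))$, which proves (ii).

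\paragraph{Proof of the lower bound}
We first express a formula as a sum of sigmoids. Call a finite family $(w_j,b_j,y_j)$ \emph{symmetric} if it is invariant under $y_j\mapsto-y_j$.

\begin{proposition}\label{p:gadget}
Given $\eta\in(0,1]$ and an instance of the gap NAE problem, one can construct a number $g_0$ and a function $G(v)=\sum_jw_j\sigma(b_j+\ip{y_j}{v})$ on $\R^N$ with the following properties. It has $O(N)$ terms, which form a symmetric family. The $w_j$ are probability weights, $\|y_j\|=1$, $|b_j|\le1/4$ and $\sum_jw_jy_jy_j^\top\preceq CI/N$. For a yes-instance, $G(v)=g_0$ for some $v\in\{-\eta,\eta\}^N$. For a no-instance, $G\ge g_0+\eta^4/C_3$ on all of $\R^N$.
\end{proposition}

In the depth, the slope and the offset of a term are both dictated by its data point. We decouple them with one extra coordinate, which two additional points hold nearly fixed.

\begin{proposition}\label{p:embed}
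Let $K\ge1$, $\eps\le\eps_0$, $N\le k_-(K,\eps)/C$ and $d\ge N+1$. In time polynomial in $k_-$ and $d$, an instance with $N$ variables can be turned into $O(k_-^3)$ rational points of $\R^d$ and a threshold $\tau$. For a yes-instance $F^*\le\tau$, and for a no-instance $F^*\ge\tau+3\eps$.
\end{proposition}

Both are proved in Appendix~\ref{a:lower}. Along each family of parameters in (iii), $k_-$ is continuous and unbounded. For large $N$ we can therefore choose $(K,\eps)$ with $CN\le k_-\le2CN$. As $K\le k_-$, we can also take $d=O(N)$ with $d\ge8K+1$. The instance then has size polynomial in $N$, and an estimate of $F^*$ within $\eps$ decides it. Since $1/\eps\le k_-^2$, both claims of (iii) follow. \qed

\section{GLOBAL OPTIMIZATION SOLVER}\label{s:solver}

\paragraph{A convex surrogate}
For $p\in[0,1]^n$ and $\Lambda\in\R$, define
\[
U_p(c,\Lambda)=\frac1n\sum_{i=1}^n\Big[p_i^2+(1-p_i)^2\exp\big(m_i(c)+2\Lambda\|a_i\|^2\big)\Big].
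\]
The number $p_i$ is a guess of the $i$-th term of $F(c^*)$. The parameter $\Lambda$ pays for moving a point of the ball out to the sphere in a random direction. When $\Lambda$ is an affine function of $c$, the function $\log U_p$ is convex in $c$. Algorithm~\ref{alg} draws $p$ and this affine function from a single Gaussian vector.

\begin{algorithm}[htb]
\caption{One trial of the global solver, for $d\ge8K+1$}\label{alg}
\textbf{Input:} $a_1,\dots,a_n$, $K$, $\eps$. Set $\kappa=\eps/258$.
\begin{enumerate}
\item Draw $g\sim\cN(0,\kappa I)$. Set $p_i=\sigma(m_i(g)+60\kappa\|a_i\|^2)$ and
\[
\Lambda_g(c)=\frac{K-2\ip{g}{c}+\|g\|^2}{d-1}.
\]
\item Find $c$ minimizing $U_p(c,\Lambda_g(c))$ over $\|c\|^2\le K$, up to a factor $2^\kappa$.
\item Draw $w$ uniformly on the sphere of radius $\sqrt{K-\|c\|^2}$ in a hyperplane orthogonal to $c$. Return $\hat c=c+w$.
\end{enumerate}
\end{algorithm}

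\begin{proposition}\label{p:solver}
If $d\ge8K+1$, Algorithm~\ref{alg} returns $\hat c\in\Sp(0,\sqrt K)$ with $F(\hat c)\le(F^*)^{1-\eps}$, with probability at least $\frac1{32}e^{-258K/\eps}$.
\end{proposition}

The proof is in Appendix~\ref{a:solver}.

\paragraph{Relation to gradient descent}
The output can serve as the starting point of the descent of \citet{sphere}, and the guarantee persists if the best iterate is kept. Conversely, under Gap-ETH, no polynomial-time rule for choosing starting points and step sizes makes that descent accurate on all data with fewer than $\exp(k_-/C)$ iterations in total.

\section{APPLICATIONS}\label{s:app}

\subsection{Ranking and anomaly detection}
Outliers have very small depth, so an additive guarantee would not rank them. Theorem~\ref{t:main}(i) gives more: it approximates the outlyingness $-\log SD^r_s$ within a factor $1-\eps$. Two points whose outlyingness differs by a larger factor are thus ordered correctly.

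For $d\ge8K+1$, the time is polynomial as soon as $K=O(\eps\log(nd))$. This is relevant to the anomaly detection experiments of \citet{sphere}, where $K$ is the standard deviation of the data divided by $d$. For fixed $K\ge1$, the accuracy $n^{-1/2}$, which is the scale of the sampling error, is reached in time $\poly\cdot\exp(\tilde O(n^{3/10}))$ in every dimension.

\subsection{Non-convex risk minimization}
The third-order method is not specific to depth. The next result covers classification with the sigmoid loss, and the halfspace depth smoothed by a sigmoid.

\begin{theorem}\label{t:erm}
Let $L\ge1$, $\eps\in(0,1)$, $\|y_i\|\le1$ and $\phi_i\in C^4(\R)$ with $|\phi_i^{(j)}|\le1$ for $1\le j\le4$. With probability at least $2/3$, one can minimize $\frac1n\sum_i\phi_i(\ip{y_i}{u})$ within $\eps$, over the sphere or the ball of radius $L$, in time
\[
\poly\cdot\exp\big(O(L^2\eps^{-3/5}\log^2(2L/\eps))\big).
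\]
Under Gap-ETH, time $\poly\cdot\exp(L^2\eps^{-1/2}/C)$ is impossible for $\eps\le1/C$, even when the $\phi_i$ are shifted sigmoids.
\end{theorem}

\begin{proof}
The ball reduces to the sphere by adding an unused coordinate. By (R4), we may assume $n,d=O(L^2/\eps^2)$. Apply Proposition~\ref{p:third} to the functions $\phi_i/n$, with $\omega_i=1/n$ and $\eta$ a small constant times $\eps^{3/10}$. For the lower bound, use Proposition~\ref{p:gadget} with $\eta^4=4C_3\eps$ and $L=\eta\sqrt N$. Round the weights to multiples of $1/n$, with $n=O(N/\eps)$.
\end{proof}

At constant accuracy, general sums of sigmoids therefore need an exponent quadratic in their slope. The sphere depth, whose slope is of order $K$, needs only a linear one.

\section{Conclusion}
Smoothing does remove the dimension from the exponential cost of a depth of halfspace type, and curvature reduces the price of smoothing. For $1/K\le\eps\le\eps_0$, the cost of the sphere depth in high dimension is $\exp(\Theta(K/\eps))$ under Gap-ETH. Two gaps remain. For $\eps\ll1/K$, we only place the optimal power of $1/\eps$ between $1/2$ and $3/5$. For $d<8K+1$, our upper bound has an extra term $K\log(1+K)$ in the exponent. Our constants are not optimized, and we make no claim about speed in practice.

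\begin{thebibliography}{99}\small
\bibitem[Anandkumar and Ge(2016)]{ag} A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. \emph{COLT}, 2016.
\bibitem[Arora et al.(1998)]{pcp} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem[Brand\~ao and Harrow(2015)]{bh} F. Brand\~ao and A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
\bibitem[Briend et al.(2023)]{blo} S. Briend, G. Lugosi and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.
\bibitem[Castellanos and Mozharovskyi(2025)]{risk} A. Castellanos and P. Mozharovskyi. Data depth as a risk. arXiv:2507.08518, 2025.
\bibitem[Castellanos et al.(2023)]{sphere} A. Castellanos, P. Mozharovskyi, F. d'Alch\'e-Buc and H. Janati. Fast kernel half-space depth for data with non-convex supports. arXiv:2312.14136, 2023.
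\bibitem[Diakonikolas et al.(2019)]{dkm} I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem[Dinur(2016)]{dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem[Dyckerhoff and Mozharovskyi(2016)]{dm} R. Dyckerhoff and P. Mozharovskyi. Exact computation of the halfspace depth. \emph{Comput. Statist. Data Anal.} 98, 2016.
\bibitem[Gr\"otschel et al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Johnson and Preparata(1978)]{jp} D. S. Johnson and F. P. Preparata. The densest hemisphere problem. \emph{Theoret. Comput. Sci.} 6, 1978.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
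\bibitem[Manurangsi and Raghavendra(2017)]{mr} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
\bibitem[Nesterov(2021)]{nesterov} Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.} 186, 2021.
\bibitem[Neumaier(1990)]{neumaier} A. Neumaier. \emph{Interval Methods for Systems of Equations}. Cambridge University Press, 1990.
\bibitem[Papadimitriou and Yannakakis(1991)]{py} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem[Shalev-Shwartz et al.(2011)]{sss} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[Shen and Yu(2018)]{sy} K. Shen and W. Yu. Fractional programming for communication systems, Part I. \emph{IEEE Trans. Signal Process.} 66, 2018.
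\bibitem[Tropp(2015)]{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[Tukey(1975)]{tukey} J. W. Tukey. Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, vol.~2, 1975.
\bibitem[Zhang et al.(2015)]{zlwj} Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
\end{thebibliography}

\appendix
\section{REMINDER}\label{a:reminder}

\subsection{Standard estimates}
\begin{itemize}
\item[(R1)] If $g\sim\cN(0,\kappa I)$, then $\PP(g\in A)\ge\PP(x+g\in A)^2e^{-\|x\|^2/\kappa}$ for every $x$ and every Borel set $A$. This is Cauchy--Schwarz, since the likelihood ratio has second moment $e^{\|x\|^2/\kappa}$.
\item[(R2)] If $w$ is uniform on the sphere of radius $R$ in an $m$-dimensional subspace, then $\E e^{\ip aw}\le e^{R^2\|a\|^2/(2m)}$. A uniform point of this sphere, or of the corresponding ball, lies within $\varrho\le R$ of a given point of that set with probability at least $(\varrho/3R)^m$.
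\item[(R3)] For symmetric $d\times d$ matrices $A_j$ and independent standard Gaussians $g_j$, $\E\|\sum_jg_jA_j\|\le\sqrt{2\log(2d)}\,\|\sum_jA_j^2\|^{1/2}$ \citep[Theorem~4.1.1]{tropp}.
\item[(R4)] Let the $\phi_i$ be $1$-Lipschitz and $\|y_i\|\le1$. Average $\phi_i(\ip{y_i}{u})-\phi_i(0)$ over $n'$ independent uniform indices. The largest deviation from the full average over $\|u\|\le L$ has expectation at most $4L/\sqrt{n'}$, by symmetrization and contraction \citep{lt}. The minimum of the subsampled objective on the sphere is unchanged if $u$ is restricted to a subspace of dimension $\min\{d,n'+1\}$ containing the sampled $y_i$.
\item[(R5)] Direct computation gives $|\sigma^{(j)}|\le\sigma'\le1/4$ for $j=2,3,4$ and $|t|\sigma'(t)\le1/4$. Also $\sigma'(t+h)\le e^{|h|}\sigma'(t)$ and $\sigma(t+h)\le e^{|h|}\sigma(t)$.
\end{itemize}

\subsection{Gap-ETH}
Gap-ETH \citep{dinur,mr} asserts that, for some constant gap, no randomized algorithm running in time $2^{N/C}$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a constant fraction of the clauses.

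The form used in Section~\ref{s:results} follows by standard reductions of linear size. Replace $x\vee y\vee z$ by $\mathrm{NAE}(x,y,w)\wedge\mathrm{NAE}(\bar w,z,f)$, with $w$ new and $f$ shared by all clauses. Bound the number of occurrences by expander replacement \citep{py}. Write each resulting equality $x=y$ as $\mathrm{NAE}(x,\bar y,w)\wedge\mathrm{NAE}(x,\bar y,\bar w)$, with $w$ new. The same reductions and the PCP theorem \citep{pcp} give NP-hardness.

\section{PROOFS}

\subsection{Proofs for section~\ref{s:prop}}\label{a:basic}

\begin{proof}[Proof of Proposition~\ref{p:basic}]
Part (i) follows from
\[
p^2+(1-p)^2e^t=\sigma(t)+(1+e^t)(p-\sigma(t))^2 .
\]
The identity in (ii) is immediate. Since $(1+e^{-t})^\theta\le1+e^{-\theta t}$, we have $\sigma(\theta t)\le\sigma(t)^\theta$. Jensen's inequality then gives the second claim of (ii).

For (iii), write $\sigma(y)^2=\psi(e^{2y})$ with $\psi(x)=x/(1+\sqrt x)^2$. This function is concave, because $\psi'(x)=(1+\sqrt x)^{-3}$, and $\psi(0)=0$. We have $\E e^{2Y}=e^{2t}$ and $\E e^{-2Y}=e^{-2t+4v}$. By Jensen's inequality,
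\[
\E\sigma(Y)^2\le\sigma(t)^2,\qquad\E\sigma(-Y)^2\le\psi(e^{4v}e^{-2t})\le e^{4v}\sigma(-t)^2 .
\]
The equality case of (i) concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:active}]
Call the sum $S$, and write $\nabla F(c^*)=\mu c^*$. Taking the inner product with $c^*$ and using (R5),
\[
\mu K=\frac1n\sum_i\sigma'(m_i(c^*))\big(m_i(c^*)+\|a_i\|^2\big)\ge S-\frac14 .
\]
At a minimum, $\nabla^2F(c^*)\succeq\mu I$ on the tangent space. Taking the trace there and using $|\sigma''|\le\sigma'$ gives $(d-1)\mu\le4S$. Hence $S-\frac14\le4KS/(d-1)\le S/2$. Deleting terms does not affect the argument.
\end{proof}

\subsection{Proofs for section~\ref{s:results}: upper bounds}\label{a:third}

\begin{proof}[Proof of Proposition~\ref{p:low}]
Let $\alpha=\eps/(8(1+K))$ and $\varrho^2=\alpha\eps/8$. If $\|c-c^*\|\le\varrho$, then
\[
\|a_i-c\|^2\ge(1-\alpha)\|a_i-c^*\|^2-\varrho^2/\alpha .
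\]
For $c$ on the sphere, this gives $m_i(c)\le(1-\alpha)m_i(c^*)+\eps/4$. By (R5), Proposition~\ref{p:basic}(ii) and $F^*\le1/2$,
\[
F(c)\le e^{\eps/4}(F^*)^{1-\alpha}\le(F^*)^{1-\eps}.
\]
Apply (R2), noting that $d\le2(d-1)<16K$.
\end{proof}

We now prove Proposition~\ref{p:third}. Put
\[
\ell=\log(2B),\qquad k=\lceil16\ell L^2/\eta^2\rceil,\qquad\zeta=\eta^4/(kB).
\]
We need a success probability of $B^{-O(k)}$. If $d\le2k$, a uniform point of the sphere achieves it by (R2), since $G$ is $B$-Lipschitz. So assume $d>2k$. The trial makes a sequence of random guesses, and we analyze each one given that the previous ones succeeded.

\paragraph{Step 1: guessing the inner products}
Draw $g\sim\cN(0,(L^2/k)I)$ and set $t_i=\ip{y_i}{g}$. By a union bound, $\max_i|t_i|\le\eta/2$ with probability at least $1/2$. By (R1), with probability at least $e^{-k}/4$ we have instead $|t_i-\ip{y_i}{u^*}|\le\eta/2$ for all $i$. Compute the weights $\omega_i$ and the matrix $\Sigma=\sum_i\omega_iy_iy_i^\top$.

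\paragraph{Step 2: removing the principal directions}
Let $W$ be spanned by $k$ leading eigenvectors of $\Sigma$, and let $P$ be the projection onto $W^\perp$. As $\operatorname{tr}\Sigma\le1$, we have $P\Sigma P\preceq I/k$. Write $\nabla G(u^*)=\mu^*u^*$, so that $|\mu^*|\le B$. The second-order condition, tested on a unit vector of $W^\perp$ orthogonal to $u^*$, gives $\mu^*\le1/k$.

Draw $(p,\beta L)$ uniformly on the sphere of radius $L$ in $W\times\R$, and $\hat\mu$ uniformly in $[-B,1/k]$. With probability $B^{-O(k)}$, they are within $\zeta/(3B)$ of $(u^*-Pu^*,\|Pu^*\|)$ and of $\mu^*$, respectively. Choose $v^*\in W^\perp$ of norm $L$ such that $Pu^*$ is a nonnegative multiple of $v^*$. Then $\tilde u=p+\beta v^*$ is within $\zeta/(3B)$ of $u^*$. It follows that $G(\tilde u)\le G(u^*)+\zeta$ and $\|\nabla G(\tilde u)-\hat\mu\tilde u\|\le\zeta$.

The map $v\mapsto p+\beta v$ sends the sphere of radius $L$ in $W^\perp$ into the original sphere. From now on we work in $W^\perp$, which has dimension greater than $k$. We rename $v\mapsto G(p+\beta v)$ as $G$ and $\beta Py_i$ as $y_i$, and shift $\phi_i$ and $t_i$ by $\ip{y_i}{p}$. With $\mu=\beta^2\hat\mu\in[-B,1/k]$, define the Lagrangian
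\[
\cL(v)=G(v)-\tfrac\mu2(\|v\|^2-L^2).
\]
Condition \eqref{e:weights} still holds, and
\begin{equation}\label{e:state}
\begin{gathered}
\Sigma=\sum_i\omega_iy_iy_i^\top\preceq I/k,\qquad|\ip{y_i}{v^*}-t_i|\le\eta,\qquad\|\nabla\cL(v^*)\|\le\zeta,\\
\cL(v)\ge\cL(v^*)-\zeta\quad\text{whenever }\|v\|=L .
\end{gathered}
\end{equation}
It suffices to find $v$ of norm $L$ with $\cL(v)\le\cL(v^*)+C\eta^{10/3}$. At any $x$ with $\max_i|\ip{y_i}{x}-t_i|\le4$, Cauchy--Schwarz gives
\begin{equation}\label{e:der}
|\nabla^jG(x)[h_1,\dots,h_j]|\le\|h_1\|\cdots\|h_j\|/k\qquad(j=2,3,4).
\end{equation}

\paragraph{Step 3: shrinking a convex set around $v^*$}
Let
\[
\cC_0=\{x:\ \|x\|\le L,\ \max_i|\ip{y_i}{x}-t_i|\le2\eta\}.
\]
Consider a convex set $\cC$ with $v^*\in\cC\subset\cC_0$, and a symmetric matrix $M$. We say that $(\cC,M)$ has \emph{level} $\delta$ if
\[
M\succeq I/L^2,\qquad\|x-x'\|_M\le4,\qquad\nabla^2\cL(x)\preceq\delta M\qquad\text{for all }x,x'\in\cC .
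\]
The pair $(\cC_0,I/L^2)$ has level $\delta_0=2BL^2$. Write $e=v^*/L$, $H=\nabla^2\cL(v^*)$ and $T^*=\nabla^3G(v^*)$.

\begin{lemma}\label{l:opt}
If $|\mu|\le2/k$, $w\perp e$, $\|w\|\le1$ and $\eta\le t\le1$, then
\[
|T^*[w^3]|\le3H[w,w]/t+6|H[w,e]|+Ct/k .
\]
\end{lemma}
\begin{proof}
Let $\theta=L-\sqrt{L^2-t^2\|w\|^2}\in[0,t^2]$ and $h=\pm tw-\theta e$. Then $\|v^*+h\|=L$ and $\|h\|\le2t$. By \eqref{e:der}, $\|H\|\le3/k$. Taylor's formula, \eqref{e:state} and \eqref{e:der} give
\[
-\zeta\le\cL(v^*+h)-\cL(v^*)\le2\zeta+\frac{t^2}2H[w,w]+t^3|H[w,e]|\pm\frac{t^3}6T^*[w^3]+\frac{Ct^4}k .
\]
Choose the sign that makes the cubic term nonpositive, and use $\zeta\le t^4/k$.
\end{proof}

The next lemma is the source of the exponent $3/5$.

\begin{lemma}\label{l:frob}
Let $(\cC,M)$ have level $\delta\ge\eta^4$, let $x_0\in\cC$, and put $\gamma=k\delta/L^2$. In coordinates where $M$ is the identity, the tensor $T=\nabla^3G(x_0)$ has Frobenius norm at most $\Phi=C_1L^3\gamma^{1/4}k^{-1/2}$.
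\end{lemma}
\begin{proof}
In the original coordinates, $T=\sum_ib_iy_i^{\otimes3}$ with $|b_i|\le\omega_i$. Let $\Pi=M^{-1}/L^2$ and $p_j=\Pi y_j$. Then $0\prec\Pi\preceq I$ and $H\preceq(\gamma/k)\Pi^{-1}$. Also $\gamma\ge\eta^2\ge1/k$. The squared Frobenius norm in question is
\[
\sum_{i,j}b_ib_j(y_i^\top M^{-1}y_j)^3=L^6\sum_jb_jT[p_j^3].
\]
It therefore suffices to prove
\begin{equation}\label{e:goal}
\sum_j\omega_j|T[p_j^3]|\le C\sqrt\gamma/k .
\end{equation}
If $\gamma\ge1$, this follows from \eqref{e:der}, so assume $\gamma<1$. If $\mu<-2/k$, then $H\succeq I/k$. Hence $\Pi\preceq\gamma I$, and \eqref{e:der} again gives \eqref{e:goal}.

There remains the case $|\mu|\le2/k$. Write $p_j=w_j+\alpha_je$ with $w_j\perp e$. Then
\[
\alpha_j=\ip{y_j}{\Pi e},\qquad H[w_j,e]=\ip{y_j}{\Pi(I-ee^\top)He}.
\]
Since $\Sigma\preceq I/k$ and $\|H\|\le3/k$,
\[
\sum_j\omega_j\alpha_j^2\le1/k,\qquad\sum_j\omega_jH[w_j,e]^2\le9/k^3 .
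\]
Moreover $H[p_j,p_j]\le(\gamma/k)\,y_j^\top\Pi y_j\le\gamma/k$, and
\[
H[w_j,w_j]=H[p_j,p_j]-2\alpha_jH[w_j,e]-\alpha_j^2H[e,e].
\]
Thus $\sum_j\omega_jH[w_j,w_j]\le\gamma/k+9/k^2\le10\gamma/k$. Applying Lemma~\ref{l:opt} with $t=\sqrt\gamma$ and summing gives $\sum_j\omega_j|T^*[w_j^3]|\le C\sqrt\gamma/k$.

Finally, the coefficients of $T$ and $T^*$ differ by at most $4\eta\omega_i$. Hence
\[
|T[p_j^3]-T^*[w_j^3]|\le(4\eta+3|\alpha_j|)/k .
\]
The weighted sum of these errors is at most $7\sqrt\gamma/k$, which proves \eqref{e:goal}.
\end{proof}

\begin{lemma}\label{l:refine}
From a pair of level $\delta\ge\eta^4$, one Gaussian guess produces a pair of level $C_2\eta^{5/2}\delta^{1/4}$, with probability at least $e^{-16k}/4$.
\end{lemma}
\begin{proof}
Find $x_0\in\cC$. Until the last paragraph of the proof, we use the coordinates $M^{1/2}(x-x_0)$. In them $\|v^*\|\le4$, $\|\nabla\cL(v^*)\|\le L\zeta\le\eta^4$ and $\Sigma\preceq(L^2/k)I\preceq(\eta^2/16)I$.

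Let $T_1,T_2,\dots$ be the matrix slices of $T=\nabla^3G(x_0)$, and put $T[h]=\sum_jh_jT_j$. Define
\[
\Gamma=\sum_jT_j^2,\qquad D=I+k\Gamma/\Phi^2,\qquad\nu=\sqrt{2\ell}\,\Phi/k,
\]
and the two seminorms
\[
N_1(h)=\|D^{-1/2}T[h]D^{-1/2}\|,\qquad N_2(h)=\|h\|_{D-I}.
\]
Let $g\sim\cN(0,I/k)$. We have
\[
\sum_j(D^{-1/2}T_jD^{-1/2})^2\preceq D^{-1/2}\Gamma D^{-1/2}\preceq(\Phi^2/k)I,
\]
so (R3) gives $\E N_1(g)\le\nu$. By Lemma~\ref{l:frob}, $\E N_2(g)^2=\operatorname{tr}\Gamma/\Phi^2\le1$. By Markov's inequality and (R1), with probability at least $e^{-16k}/4$,
\[
N_1(v^*-g)\le4\nu\quad\text{and}\quad N_2(v^*-g)\le4 .
\]
Let $\cC'=\{x\in\cC:N_1(x-g)\le8\nu,\ N_2(x-g)\le8\}$. For $x,x'\in\cC'$ we have $\|x-x'\|_D\le17$. By \eqref{e:weights} and the definition of $\cC_0$, the matrix $\nabla^2\cL(x)-\nabla^2\cL(x')-T[x-x']$ lies between $-16\eta^2\Sigma$ and $16\eta^2\Sigma$. Therefore
\begin{equation}\label{e:hess}
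\pm\big(\nabla^2\cL(x)-\nabla^2\cL(x')\big)\preceq\delta'D,\qquad\delta'=16\nu+\eta^4 .
\end{equation}
Since $\Phi/k=C_1(L^2/k)^{5/4}\delta^{1/4}$ and $\delta\ge\eta^4$, we have $\delta'\le C\eta^{5/2}\delta^{1/4}$.

Next find $x_1\in\cC'$ and let $\hat H=\nabla^2\cL(x_1)$. Integrating \eqref{e:hess} along the segment from $x_1$ to $v^*$ gives
\[
\|\nabla\cL(x_1)+\hat H(v^*-x_1)\|_{D^{-1}}\le17\delta'+\eta^4\le18\delta' .
\]
Define
\[
\cC''=\{x\in\cC':\|\nabla\cL(x_1)+\hat H(x-x_1)\|_{D^{-1}}\le36\delta'\},\qquad E=D+\hat HD^{-1}\hat H/\delta'^2 .
\]
For $x,x'\in\cC''$ we have $\|x-x'\|_E^2\le17^2+72^2\le5500$. The inequality $2A\preceq I+A^2$, applied to $A=D^{-1/2}\hat HD^{-1/2}/\delta'$, gives $\hat H\preceq\delta'E/2$. With \eqref{e:hess}, we get $\nabla^2\cL(x)\preceq\frac32\delta'E$ on $\cC''$.

Return to the original coordinates and set $M''=I/L^2+E/500$. Then $\|x-x'\|_{M''}^2\le4+11\le16$ on $\cC''$. So $(\cC'',M'')$ has level $750\delta'$, and hence also every larger level.
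\end{proof}

Iterate the lemma, with $\delta_{j+1}=C_2\eta^{5/2}\delta_j^{1/4}$. The fixed point is $\delta_\infty=C_2^{4/3}\eta^{10/3}$, and $\log(\delta_j/\delta_\infty)=4^{-j}\log(\delta_0/\delta_\infty)$. All the $\delta_j$ are at least $\eta^4$. After $J=O(\log\log B)$ iterations, we obtain a pair $(\cC,M)$ of level $\delta\le2\delta_\infty$, with probability $e^{-O(kJ)}$. By Taylor's formula,
\begin{equation}\label{e:value}
\cL(x)\le\cL(v^*)+2L\zeta+8\delta\qquad(x\in\cC).
\end{equation}

\paragraph{Step 4: returning to the sphere}
Let $V$ be spanned by eigenvectors of $M$ for its $k$ smallest eigenvalues, and let $\lambda$ be the largest of these. Find $x_0\in\cC$. The component of $v^*-x_0$ in $V^\perp$ has squared norm at most $16/\lambda$.

Draw $q$ uniformly in the ball of radius $L$ of $V$. With probability $B^{-O(k)}$, it is within $\zeta$ of the projection of $v^*$ onto $V$. Let $o$ be the sum of $q$ and the projection of $x_0$ onto $V^\perp$. Then $\|o-v^*\|^2\le16/\lambda+\zeta^2$. Thus $v^*$ satisfies the linear constraint
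\[
L^2-2\ip ox+\|o\|^2\le16/\lambda+2\zeta^2 .
\]
Find $x\in\cC$ satisfying it. Since $\|x-o\|^2\ge0$, we get $L^2-\|x\|^2\le16/\lambda+2\zeta^2$.

Draw $\xi$ uniformly on the sphere of radius $\sqrt{L^2-\|x\|^2}$ in a $(k-1)$-dimensional subspace of $V\cap x^\perp$. Then $\|x\pm\xi\|=L$. By (R2) and a union bound, $\max_i|\ip{y_i}{\xi}|\le\eta$ with probability at least $1/2$. Also,
\[
\nabla^2\cL(x)[\xi,\xi]\le\min\{\delta\lambda,2B\}\|\xi\|^2\le16\delta+4B\zeta^2 .
\]
Odd Taylor terms cancel when we average over the two signs, so
\[
\min_\pm\cL(x\pm\xi)\le\cL(x)+8\delta+2B\zeta^2+\eta^4/24 .
\]
By \eqref{e:value}, this is at most $\cL(v^*)+C\eta^{10/3}$, as required.

\paragraph{Cost of a trial}
It remains to find the points used above. Apart from $\|x\|\le L$, every constraint is an explicit convex inequality that $v^*$ satisfies with slack at least $B^{-O(1)}$. Each iteration gives $\|M''\|\le(k+1)\|M\|+B^{O(1)}$, so all the constraints have Lipschitz constant at most $B^{O(J)}$. Hence each set contains a ball of radius $B^{-O(J)}$, and the ellipsoid method finds a point of it in $B^{O(1)}$ operations \citep{gls}. A trial that exceeds this budget is abandoned. The product of all the success probabilities is at least $B^{-O(k)}$. \qed

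\subsection{Proofs for section~\ref{s:results}: lower bound}\label{a:lower}

\begin{proof}[Proof of Proposition~\ref{p:gadget}]
We start from the identity
\[
S_b(t):=\sigma(b+t)+\sigma(b-t)=1+\frac{\sinh b}{\cosh b+\cosh t}.
\]
Let $q_1=\cosh(1/8)$ and $q_2=\cosh(1/4)$. For $\tau\in(0,1]$, set
\[
W_\tau=\frac{(q_1+\cosh\tau)^2}{\sinh(1/8)}S_{1/8}+\frac{(q_2+\cosh\tau)^2}{\sinh(1/4)}S_{-1/4}.
\]
Both coefficients lie between positive absolute constants. We use
\[
\frac{(q+x_0)^2}{q+x}=(q+x)-2(x-x_0)+\frac{(x-x_0)^2}{q+x}
\]
with $x=\cosh t$ and $x_0=\cosh\tau$. This gives
\[
W_\tau(t)-W_\tau(\tau)=(q_2-q_1)\frac{(\cosh t-\cosh\tau)^2}{(q_1+\cosh t)(q_2+\cosh t)} .
\]
The right side is nonnegative and vanishes at $t=\pm\tau$. It is at least $\tau^4/C$ if $|t|\le\tau/2$. The same holds if $|t|\ge3\tau/2$, because $(x-x_0)/(q_2+x)$ increases with $x$.

View the literals $l_1,l_2,l_3$ of a clause as signed coordinates of $v$. Attach to the clause the function
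\[
W_{\eta/\sqrt3}\big((l_1+l_2+l_3)/\sqrt3\big)+W_\eta(l_1)+W_\eta(l_2)+W_\eta(l_3).
\]
Let $G$ be the sum over all clauses, normalized to have total weight $1$. Let $g_0$ be the same normalized sum with each $W_\tau$ replaced by its minimum. There are between $N/3$ and $\Delta N$ clauses, so all weights have order $1/N$. As each variable occurs in at most $\Delta$ clauses, $\sum_jw_jy_jy_j^\top\preceq CI/N$.

If $x\in\{-1,1\}^N$ satisfies the formula and $v=\eta x$, then $l_1+l_2+l_3=\pm\eta$ in each clause. So $G(v)=g_0$. For a no-instance, take any $v$ and round it to its signs. In a violated clause, either some $|l_j|\le\eta/2$, or $|l_1+l_2+l_3|\ge3\eta/2$. In both cases the function of that clause exceeds its contribution to $g_0$ by $\eta^4/C$, before normalization. A fraction $\chi$ of the clauses is violated, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:embed}]
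We first build a weighted sample, depending on parameters $\rho\in[1,\sqrt K]$ and $\eta\in(0,1]$ such that
\begin{equation}\label{e:room}
\eta^2N\le\rho^2K/2 .
\end{equation}
All data points lie in $\R\times\R^N$. Write $(c_0,c')$ for the first $N+1$ coordinates of the center; the others do not affect $F$. Put $\bar c=\rho/\sqrt2$, and define $\lambda>0$ by $4\lambda^2(K-\bar c^2)=\eta^2N$. By \eqref{e:room}, $\lambda\le\rho/2$. We use the variables
\[
\theta=\rho(c_0-\bar c),\qquad v=2\lambda c'.
\]
On the sphere, $\|v\|^2\le4\lambda^2K\le2\eta^2N$.

\emph{The sample.} For each term $(w_j,b_j,y_j)$ of Proposition~\ref{p:gadget}, take the point $(h_j,\lambda y_j)$ with $h_j=\bar c+\sqrt{\bar c^2-\lambda^2-b_j}$. Its margin is
\[
b_j+\alpha_j\theta+\ip{y_j}{v},\qquad\alpha_j=2h_j/\rho\in[1,4].
\]
Give it weight $\omega w_j$, where $\omega=\omega_0/\rho^2$ and $\omega_0$ is a small constant. Write
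\[
G_\theta(v)=\sum_jw_j\sigma(b_j+\alpha_j\theta+\ip{y_j}{v}).
\]
Add two points on the first axis, with $A$ a large constant.
\begin{itemize}
\item The first has weight $1$ and position $\bar c+\sqrt{\bar c^2-b}$, where $b=-\log(A\rho^2)$. Its margin is $b+\alpha\theta$, with $2\sqrt2\le\alpha\le C\sqrt{\log A}$.
\item The second has weight $\varpi$ and position $-1/(2\rho)$. Its margin is $b'-\theta/\rho^2$, with $b'=-1/\sqrt2-1/(4\rho^2)\in[-1,-0.7]$.
\end{itemize}
Let
\[
\Psi(\theta)=\sigma(b+\alpha\theta)+\varpi\,\sigma(b'-\theta/\rho^2),\qquad V(\theta)=\Psi(\theta)+\omega G_\theta(0).
\]
Choose $\varpi>0$ so that $V'(0)=0$. Since $\sigma'(b)\le e^b$, $\sigma'(b')\ge1/6$ and $0\le\partial_\theta G_\theta\le1$, we have $\varpi\le6(\alpha/A+\omega_0)$. Fix $A$ so large that $b+\alpha/2\le-3$ and $6\alpha/A\le1/10$. For $\omega_0\le1/60$, we then have $\varpi\le1/5$ and $\Psi(1/2)\le1/4$.

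\emph{The first coordinate is held in place.} We claim that, for $\omega_0$ small enough and with $C_4$ independent of $\omega_0$,
\begin{equation}\label{e:well}
V(\theta)-V(0)\ge\frac{\min\{\theta^2,1\}}{C_4\rho^2}\qquad(\theta\in\R).
\end{equation}
On $[-1/2,1/2]$, the second term of $\Psi$ is convex. The first has second derivative at least $1/(C\rho^2)$, since $\sigma''(t)\ge e^t/2$ for $t\le-3$. The first two derivatives of $\omega G_\theta(0)$ are at most $4\omega$ in absolute value. So for small $\omega_0$ we have $V''\ge1/(2C\rho^2)$ on this interval, and $\Psi'(0)\le0<\Psi'(1/2)$.

On the half-line where $\sigma(b+\alpha\theta)\le1/4$, the ratio $\sigma'(b+\alpha\theta)/\sigma'(b'-\theta/\rho^2)$ has logarithmic derivative at least $\alpha/2-1>0$. Thus $\Psi'$ changes sign there at most once, from negative to positive. Outside that half-line, $\Psi\ge1/4\ge\Psi(1/2)$. It follows that $\Psi(\theta)\ge\Psi(\pm1/2)$ whenever $\pm\theta\ge1/2$. As $0\le G_\theta\le1$, we get $V(\theta)\ge V(\pm1/2)-\omega$ for such $\theta$. This proves \eqref{e:well} for small $\omega_0$.

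\emph{The gap.} The total weight is $Z=1+\varpi+\omega\le2$, and
\[
ZF(c)=V(\theta)+\omega R_\theta(v),\qquad R_\theta(v)=G_\theta(v)-G_\theta(0).
\]
By symmetry of the family, $R_\theta(v)$ is an average of second differences of $\sigma$. Hence $|R_\theta(v)|$ and $|\partial_\theta R_\theta(v)|$ are at most $C\sum_jw_j\ip{y_j}{v}^2\le C\eta^2$. Therefore
\[
|R_\theta(v)-R_0(v)|\le C\eta^2\min\{|\theta|,1\}.
\]
Let $\tau_0=V(0)+\omega(g_0-G_0(0))$. For a yes-instance, the choice $\theta=0$ with the point $v$ of Proposition~\ref{p:gadget} lies on the sphere, by the definition of $\lambda$. It gives $ZF=\tau_0$. For a no-instance, put $t=\min\{|\theta|,1\}$. At every point of the sphere,
\[
ZF-\tau_0\ge\frac{\omega\eta^4}{C_3}+\frac{t^2}{C_4\rho^2}-C\omega\eta^2t\ge\omega\eta^4\Big(\frac1{C_3}-\frac{C^2C_4\omega_0}4\Big).
\]
Fix $\omega_0$ so that the bracket is at least $1/(2C_3)$. The depths in the two cases are then separated by $\eta^4/(C_5\rho^2)$.

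\emph{Choice of parameters.} Let $\eps_0=1/(4C_5)$ and
\[
\rho^2=\min\{K,1/(4C_5\eps)\},\qquad\eta^4=4C_5\eps\rho^2 .
\]
The gap equals $4\eps$, and \eqref{e:room} holds whenever $N\le k_-(K,\eps)/(8C_5)$.

Finally, round the $O(N)$ normalized weights to multiples of $1/n$, with $n=O(N/\eps)=O(k_-^3)$, and repeat the points accordingly. Round the coordinates to $O(\log k_-)$ bits. The map $a\mapsto\sigma(K-\|a-c\|^2)$ is $C\sqrt K$-Lipschitz, so these roundings can be made to change $F^*$ by at most $\eps/4$. Any rational $\tau\in[\tau_0/Z+\eps/4,\ \tau_0/Z+3\eps/4]$ is a valid threshold.
\end{proof}

\subsection{Proofs for section~\ref{s:solver}}\label{a:solver}

\begin{proof}[Proof of Proposition~\ref{p:solver}]
Let $\|c\|^2\le K$, and draw $w$ as in Step~3 of the algorithm. By Proposition~\ref{p:basic}(i) and (R2), for every $p$,
\begin{equation}\label{e:sound}
F^*\le\E_wF(c+w)\le U_p(c,\Lambda)\qquad\text{whenever }\Lambda\ge\frac{K-\|c\|^2}{d-1}.
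\end{equation}
This applies to $\Lambda=\Lambda_g(c)$, because $(d-1)\Lambda_g(c)=K-\|c\|^2+\|c-g\|^2$. We shall use twice the following form of Markov's inequality, which follows from $2(x-1)\le x^2-1$:
\begin{equation}\label{e:markov}
Y\ge F^*\ \text{ and }\ \E Y\le(F^*)^{1-\alpha}\quad\Longrightarrow\quad\PP\big(Y\le(F^*)^{1-2\alpha}\big)\ge\tfrac12 .
\end{equation}

Let $\theta=1-64\kappa$ and $\bar c=\theta c^*$. Since $d-1\ge8K$,
\[
K-\|\bar c\|^2\le128\kappa K\le16\kappa(d-1).
\]
Suppose for the moment that $g$ is drawn from $\cN(\bar c,\kappa I)$. Put $t_i=\theta m_i(c^*)$ and $v_i=4\kappa\|a_i\|^2$. By Proposition~\ref{p:basic}(ii), $p_i=\sigma(Y_i)$ with $Y_i\sim\cN(t_i-v_i,v_i)$, and
\[
m_i(\bar c)+48\kappa\|a_i\|^2=t_i-4v_i .
\]
Parts (iii) and (ii) of that proposition give
\[
\E\,U_p(\bar c,24\kappa)\le\frac1n\sum_i\sigma(t_i)\le(F^*)^{1-64\kappa}.
\]
By \eqref{e:sound}, $U_p(\bar c,24\kappa)\ge F^*$. So by \eqref{e:markov}, it is at most $(F^*)^{1-128\kappa}$ with probability at least $1/2$. With probability at least $3/4$ we have $\|g-\bar c\|^2\le4\kappa d\le8\kappa(d-1)$, and then $\Lambda_g(\bar c)\le24\kappa$. Hence the event
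\[
U_p(\bar c,\Lambda_g(\bar c))\le(F^*)^{1-128\kappa}
\]
has probability at least $1/4$. By (R1), it has probability at least $e^{-K/\kappa}/16$ under the true law $\cN(0,\kappa I)$ of $g$.

On this event, Step~2 finds $c$ with $U_p(c,\Lambda_g(c))\le(F^*)^{1-129\kappa}$, because $2^\kappa\le(F^*)^{-\kappa}$. By \eqref{e:sound} and \eqref{e:markov}, with probability at least $1/2$ over $w$,
\[
F(\hat c)\le(F^*)^{1-258\kappa}=(F^*)^{1-\eps}.\qedhere
\]
\end{proof}

\section{A NOTE ON THE MODEL OF COMPUTATION}\label{a:model}
For the upper bounds we count operations on real numbers, as is usual in continuous optimization. These include evaluating the losses and their derivatives, diagonalizing symmetric matrices, and drawing Gaussian or uniform variables. The factor $\poly$ is polynomial in $n$, $d$, $\log(1/\eps)$ and the bit size of the input.

Step~2 of Algorithm~\ref{alg} minimizes the convex Lipschitz function $c\mapsto\log U_p(c,\Lambda_g(c))$ over a ball, within $\kappa\log2$. The ellipsoid method does this with $O(d^2)$ gradient evaluations, times a logarithm of the radius, the Lipschitz constant and $1/\kappa$. Each evaluation costs $O(nd)$. The lower bounds hold in the ordinary bit model, for inputs whose coordinates have logarithmically many bits.

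\end{document}
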